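# A Span Is Not a Kernel: Sharp Limits for Kernelizing Norm-Regularized Asymmetric Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulis, Saenko and Darrell kernelize the learning of a cross-domain transform for convex regularizers of the form $\sum_j r_j(\sigma_j)$. We determine how far this can be extended, for the problem of minimizing an arbitrary matrix norm under convex constraints on the similarities of linearly independent training points. Let $d$ be the smaller feature dimension and $n\le d$ the smaller sample size.

Suppose that restricting the transform to the spans of the data costs at most a factor $1+\varepsilon$, with $\varepsilon\le1$. For $n=1$, seeing only the kernel matrices costs nothing more. For $n\ge2$ this fails. The worst-case relative loss of the best kernel algorithm has order $\sqrt\varepsilon$ when $n\le d/2$, and order $\varepsilon^{1/3}+1/d$ when $n=d$. We give matching bounds for all $n$, $d$ and $\varepsilon$. The lower bounds hold for randomized algorithms and ordinary class-based constraints.

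For every norm, a spectral regularizer comes within a factor 32 of the best worst-case ratio possible in the spans. The original class, given an upper bound on the optimal value, loses a further factor $\Theta(\log n/\log\log n)$ in the worst case. As a by-product, every symmetric norm on $\mathbb R^n$ is within $O(\log n/\log\log n)$ of a submodular norm, matching a lower bound of Patton, Russo and Singla.

## 1. Introduction

The ARC-t method [10] compares a source point $x$ with a target point $y$ through a learned similarity $x^TWy$. Its kernelization has two steps. A lemma places the optimal $W$ in the spans of the two training sets. A theorem then computes its coefficients from the two kernel matrices. Both steps assume a convex regularizer that is a sum of functions of the individual singular values. How much could be gained by dropping this assumption?

For a vector of parameters, the two steps stand or fall together. If the span always contains a solution within a factor $1+\varepsilon$ of the optimum, then the kernel matrix suffices to find one.

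In this paper, we show that asymmetric transforms behave differently. The span may contain a $(1+\varepsilon)$-optimal transform while every kernel algorithm loses a fraction of order $\sqrt\varepsilon$. The loss grows to order $\varepsilon^{1/3}$ as the sample fills the smaller feature space. Once that space is full, a loss of order $1/d$ remains even at $\varepsilon=0$. All these orders are exact in the worst case over norms.

The exponents come from the cost of imitating a rotation by projections. With a fraction $f$ of the dimensions left free, about $k/f$ projections perform a rotation with error $1/k$. Each projection costs $\varepsilon$. If the free dimensions must first be cleared, the total is $f+1/k+\varepsilon k/f$, whose minimum has order $\varepsilon^{1/3}$. Our lower bound constructs a norm for which no kernel algorithm does better.

We also compare the regularizers of [10] with all kernel algorithms. In worst-case approximation of a given norm, enlarging their class to all spectral norms gains a factor of order up to $\log n/\log\log n$. Nothing beyond that gains more than a factor 32.

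Section 2 reviews earlier work. Section 3 states the results, and Section 4 gives the extremal examples. Proofs are in Appendix A.

## 2. Related Work

Two-sided representer theorems for spectral penalties are due to Abernethy et al. [1], Argyriou et al. [4] and Kulis et al. [10]. Necessary and sufficient conditions were found for vectors and for one-sided matrix problems [3, 6, 15], and were unified in [2]. Warmuth et al. [14] characterize kernelizable algorithms, including those with asymmetric matrix instances, by orthogonal invariance.

These characterizations concern exact representation or exact invariance. To our knowledge, the quantitative relation between the two was not known. We borrow from this literature, especially [6], the device of rotating through many small orthogonal steps. Factorization into projections is also studied in [11], and the telescoping of squared step lengths in our lower bound is standard for alternating projections.

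Our last theorem concerns the approximation of symmetric norms. Ordered norms achieve a factor $O(\log n)$ [8, 12]. Patton et al. [12] deduce the same bound for submodular norms and prove a lower bound of $\Omega(\log n/\log\log n)$. A related lower bound holds for Orlicz norms [9]. Our lower bound for the class of [10] adapts an idea of [12], that of prolonging a flat run of coordinates. Our upper bound is new to our knowledge, and closes their gap as a function of $n$.

## 3. The Price of Kernelizing Cross-Domain Transforms

All matrices are real, $W$ is $d_A\times d_B$, and $d=\min(d_A,d_B)\ge2$. Projections are orthogonal. Singular values $\sigma_j$ are in decreasing order, $S_k=\sigma_1+\dots+\sigma_k$, and $\|\cdot\|_*=S_d$ is the trace norm. A norm is *spectral* if it depends only on the singular values. The letters $c,C$ denote positive absolute constants.

### 3.1. Background: Transforms in Kernel Space

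An *instance* consists of data matrices $X\in\mathbb R^{d_A\times n_A}$ and $Y\in\mathbb R^{d_B\times n_B}$, together with a nonempty closed convex set $\mathcal M$ of $n_A\times n_B$ matrices. Its *size* is $\min(n_A,n_B)$. As in [10], the matrices $K_A=X^TX$ and $K_B=Y^TY$ are positive definite. For a norm $r$, consider

$$\mathrm{opt}=\min\{r(W): X^TWY\in\mathcal M\}.$$

The *class constraints* of ARC-t, in hard form, require $x_i^TWy_j\ge\ell$ for equal labels and $x_i^TWy_j\le u$ otherwise.

The transforms in the spans of the data are

$$W_L=XK_A^{-1/2}LK_B^{-1/2}Y^T.$$

Such a transform has the same nonzero singular values as $L$. It is feasible exactly when $K_A^{1/2}LK_B^{1/2}\in\mathcal M$. Any spectral regularizer can therefore be minimized over these transforms using only the kernel matrices.

### 3.2. Arbitrary Norms

Fix $1\le n\le d$. We define two ratios over all instances of size at most $n$.

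- The **span ratio** $\kappa_n(r)$ is the least $\kappa$ such that some feasible $W_L$ always has $r(W_L)\le\kappa\cdot\mathrm{opt}$.
- The **kernel ratio** $\alpha_n(r)$ is the infimum of those $\alpha$ for which some kernel algorithm always has $\mathbb E\,r(W_L)\le\alpha\cdot\mathrm{opt}$.

A *kernel algorithm* receives $(K_A,K_B,\mathcal M)$ and returns a feasible $L$. It may be randomized, may depend on $r$, and has unlimited computing time.

Our upper bounds all use the *spectral envelope* of $r$. This is the spectral norm $s(W)=\max_{U,V}r(UWV)$, with $U,V$ orthogonal. Put

$$\delta_n(r)=\max\ s(PWQ)/r(W),$$

where $W\neq0$ and $P,Q$ are projections of rank at most $n$. In particular, $\delta_d(r)=\max s/r$ is the best factor within which a spectral norm approximates $r$.

#### 3.2.1 Kernelization Analysis

We first express the ratios geometrically.

**Lemma 3.1.** *For every norm, $\kappa_n(r)=\max r(PWQ)/r(W)$ over $W\ne0$ and projections of rank at most $n$. Minimizing $s(W_L)$ achieves ratio at most $\delta_n$, so $\kappa_n\le\alpha_n\le\delta_n$. Moreover, $\alpha_1=\kappa_1$.*

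The next lemma reverses von Neumann's trace inequality using only projections.

**Lemma 3.2.** *For all $Z,W$ there are projections $P,Q$ of rank at most $n$ with*

$$|\langle Z,PWQ\rangle|\ge\frac1{32}\sum_{i\le n}\sigma_i(Z)\sigma_i(W).$$

*Consequently, $\delta_n(r)\le32\,\kappa_n(r)$ for every norm.*

The main theorem describes what happens as the span ratio approaches 1. For $\varepsilon\ge0$, define

$$\psi=\begin{cases}\min\left\{\sqrt{\dfrac{\varepsilon d}{d-n}},\ \varepsilon^{1/3}\right\},&n<d,\\[3mm]\max\{\varepsilon^{1/3},\ 1/d\},&n=d.\end{cases}$$

**Theorem 3.3.** *Let $2\le n\le d$ and $\varepsilon\ge0$.*

*(i) Every norm with $\kappa_n(r)\le1+\varepsilon$ satisfies*

$$\alpha_n(r)\le\delta_n(r)\le1+C(\varepsilon+\psi).$$

*(ii) There is a norm with $\kappa_n(r)\le\kappa_d(r)\le1+\varepsilon$ and*

$$\alpha_n(r)\ge1+c(\varepsilon+\psi).$$

*Two instances suffice for (ii). Both have $K_A=K_B=I_n$, one point per category in each domain, and class constraints with any fixed $\ell>u\ge0$.*

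When the span is always optimal, we can find the largest distance to the spectral norms exactly. It depends on whether the two domains have the same dimension.

**Theorem 3.4.** *If a norm satisfies $\kappa_d(r)=1$, then $r=s$ on matrices of rank less than $d$, and*

$$\delta_d(r)\le\begin{cases}d/(d-1),&d_A=d_B,\\(d+3)/(d+2),&d_A\ne d_B.\end{cases}$$

*The bound is attained for every pair of dimensions.*

#### 3.2.2 Separable Regularizers

Call $R(W)=\sum_jr_j(\sigma_j(W))$ *separable* if it is finite and convex and each $r_j$ is minimized at 0. This is the class of [10]. Such regularizers need not be homogeneous, so we give them an upper bound on the optimum, normalized to 1.

Let $\beta_n(r)$ be the infimum of those $\beta$ for which some separable $R$ has the following property. On every instance of size at most $n$ with $\mathrm{opt}\le1$, each minimizer of $R$ among the feasible $W_L$ has $r(W_L)\le\beta$.

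**Theorem 3.5.** *Let $3\le n\le d$. Every norm satisfies*

$$\beta_n(r)\le C\,\kappa_n(r)\,\frac{\log n}{\log\log n}.$$

*Some spectral norm, for which $\kappa_n=\alpha_n=1$, has $\beta_n\ge c\log n/\log\log n$.*

A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes. A monotone norm $N$ is *submodular* if $N(x\vee y)+N(x\wedge y)\le N(x)+N(y)$ for $x,y\ge0$.

**Corollary 3.6.** *For $n\ge3$, every symmetric norm on $\mathbb R^n$ is within a factor $C\log n/\log\log n$ of a symmetric submodular norm.*

This order is optimal by [12, Lemma 2.7].

## 4. Examples

In this section $d_A=d$. The other case follows by transposition.

**Equal dimensions.** Let

$$r(W)=\max\{|\operatorname{tr}W|,\ S_{d-1}(W)\}.$$

Unless $P=Q=I$, the matrix $PWQ$ has rank less than $d$, so $r(PWQ)=S_{d-1}(PWQ)\le r(W)$. Thus $\kappa_d=1$. However, $r(I)=d$ and $r(\operatorname{diag}(-1,1,\dots,1))=d-1$. This norm always has an optimum in the spans, yet the kernel matrices and constraints do not even determine the optimal value.

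**Unequal dimensions.** Let $D=\operatorname{diag}(2,1,\dots,1)$ and

$$r(W)=\max\{\|DW\|_*,\ \sigma_1(W)+S_{d-1}(W)\}.$$

Right multiplication by a projection increases neither term. On matrices of rank less than $d$, the second term dominates, because $\|DW\|_*\le\sum_i\sigma_i(D)\sigma_i(W)$. Hence $\kappa_d=1$. If $D'$ is $D$ with its first two diagonal entries exchanged, then $r([D\ 0])=d+3$ and $r([D'\ 0])=d+2$.

**A nearly optimal span.** Fix a projection $\Pi$ on $\mathbb R^d$ of rank $h=\lfloor n/2\rfloor$. Put $\eta=\min(1,\psi)/4$ and

$$p(W)=\|W\|_*+\eta\|\Pi W\|_*,\qquad r(W)=\sup_{N\ge0}\ \sup_{P_1,\dots,P_N}\frac{p(P_N\cdots P_1W)}{(1+\varepsilon)^N},\tag{1}$$

where the $P_j$ are arbitrary projections. This is a norm, and

$$r(PWQ)\le r(PW)\le(1+\varepsilon)r(W).$$

So $\kappa_d(r)\le1+\varepsilon$. The norm $p$ has a directional bias $\eta$, which can be far larger than $\varepsilon$. On well-conditioned matrices, the supremum leaves this bias intact.

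**Lemma 4.1.** *If $W$ has rank $n$ and $\sigma_1(W)\le2\sigma_n(W)$, then $r(W)=p(W)$ in (1).*

A kernel algorithm cannot see how the data lie relative to $\Pi$. We use this to prove Theorem 3.3(ii).

## 5. Conclusion

For asymmetric transforms, a good solution in the spans need not be recoverable from the kernel matrices. We found the worst-case order of this loss in every regime, and the further loss caused by separability. The results concern norms, hard convex constraints and unrestricted finite-dimensional feature vectors. The lower bounds are not claimed for data confined to the image of a fixed non-linear feature map. We also do not claim that the envelope is efficiently computable, or that 32 is the best constant.

## References

[1] J. Abernethy, F. Bach, T. Evgeniou, and J.-P. Vert. A new approach to collaborative filtering: Operator estimation with spectral regularization. *JMLR*, 10, 2009.

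[2] A. Argyriou and F. Dinuzzo. A unifying view of representer theorems. In *ICML*, 2014.

[3] A. Argyriou, C. A. Micchelli, and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *JMLR*, 10:2507–2529, 2009.

[4] A. Argyriou, C. A. Micchelli, and M. Pontil. On spectral learning. *JMLR*, 11:935–953, 2010.

[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] F. Dinuzzo and B. Schölkopf. The representer theorem for Hilbert spaces: A necessary and sufficient condition. In *NIPS*, 2012.

[7] G. Ya. Lozanovskii. On some Banach lattices. *Siberian Math. J.*, 10, 1969.

[8] T. Kesselheim, M. Molinaro, and S. Singla. Online and bandit algorithms beyond $\ell_p$ norms. arXiv:2210.13755.

[9] T. Kesselheim, M. Molinaro, and S. Singla. Supermodular approximation of norms and applications. arXiv:2406.15180.

[10] B. Kulis, K. Saenko, and T. Darrell. What you saw is not what you get: Domain adaptation using asymmetric kernel transforms. In *CVPR*, 2011.

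[11] T. Oikhberg. Products of orthogonal projections. *Proc. AMS*, 127, 1999.

[12] K. Patton, M. Russo, and S. Singla. Submodular norms with applications to online facility location and stochastic probing. arXiv:2310.04548.

[13] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

[14] M. K. Warmuth, W. Kotłowski, and S. Zhou. Kernelization of matrix updates, when and how? In *ALT*, 2012.

[15] Y. Yu, H. Cheng, D. Schuurmans, and C. Szepesvári. Characterizing the representer theorem. In *ICML*, 2013.

## A. Appendix: Proofs

We use three standard facts [5].

- Multiplication by a contraction increases no singular value.
- Von Neumann's inequality: $\langle Z,W\rangle\le\sum_i\sigma_i(Z)\sigma_i(W)$.
- Ky Fan's theorem: if $S_k(x)\le S_k(y)$ for all $k$, then every symmetric norm of $x$ is at most that of $y$. For vectors, $S_k$ sums the $k$ largest absolute entries.

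We write $r^*$ for the dual norm. Note that $\psi\ge\min(1,\varepsilon)$.

**Proof of Lemma 3.1:** Let $\kappa$ be the stated maximum. If $M=PWQ$, and $P',Q'$ project onto the column and row spaces of $M$, then $M=P'WQ'$. Hence, for projections of any rank,

$$r(PWQ)\le\kappa\,r(W),\quad s(PWQ)\le\delta_n r(W)\qquad\text{if }\operatorname{rank}(PWQ)\le n.\tag{2}$$

Let $W^*$ be optimal, and let $P,Q$ project onto the spans of the data. Then $PW^*Q$ is a feasible transform $W_{L^*}$ of rank at most $n$. This gives $\kappa_n\le\kappa$. Since $r\le s$, it also shows that minimizing $s(W_L)$ achieves ratio at most $\delta_n$. Clearly $\kappa_n\le\alpha_n$.

Conversely, given $P,Q,W$, let the columns of $X,Y$ be orthonormal bases of the ranges of $P,Q$, and take $\mathcal M=\{X^TWY\}$. The only feasible $W_L$ is $PWQ$, and $\mathrm{opt}\le r(W)$. Thus $\kappa_n\ge\kappa$.

For $n=1$, let $\hat W=\sigma ab^T$ be the feasible $W_L$ of least Frobenius norm, with $a,b$ unit vectors. We may assume $\sigma>0$. Convexity gives $\langle W^*,\hat W\rangle=\langle W_{L^*},\hat W\rangle\ge\sigma^2$. So $aa^TW^*bb^T=t\hat W$ with $t\ge1$, and $r(\hat W)\le\kappa_1r(W^*)$. ∎

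**Proof of Lemma 3.2:** Take singular value decompositions $W=\sum\sigma_iu_iv_i^T$ and $Z=\sum z_i\tilde u_i\tilde v_i^T$, with signs chosen so that $v_i^T\tilde v_i\ge0$. For $i\le n$, put $w_i=v_i+\tilde v_i$ and $G_i=[u_i\ \tilde u_i]$.

The vectors $G_i^TWw_i$ and $G_i^TZw_i$ in $\mathbb R^2$ have lengths at least $\sigma_i$ and $z_i$, respectively. Choose a $2\times2$ reflection $H_i$ that aligns the first with the second. For independent uniform signs $\xi_i$, set

$$A=\sum_{i\le n}\xi_iG_iH_iG_i^T,\qquad B=\sum_{i\le n}\xi_iw_iw_i^T.$$

Then

$$\mathbb E\langle Z,AWB\rangle=\sum_{i\le n}(G_i^TZw_i)^TH_i(G_i^TWw_i)\ge\sum_{i\le n}\sigma_iz_i.$$

Each $\xi_iH_i$ is a difference of two rank-one projections. Also $\sum G_iG_i^T\preceq2I$ and $\sum w_iw_i^T\preceq4I$. Therefore $A=2(A_+-A_-)$ and $B=4(B_+-B_-)$, where $A_\pm,B_\pm$ are positive semidefinite contractions of rank at most $n$. Each of these is a convex combination of projections of rank at most $n$. Hence $\langle Z,AWB\rangle\le32\max|\langle Z,PWQ\rangle|$, which proves the inequality.

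For the consequence, write $s(PWQ)=\langle Z,UPWQV\rangle$ with $r^*(Z)=1$. By von Neumann's inequality this is at most $\sum_{i\le n}\sigma_iz_i$, which is at most $32\kappa_nr(W)$. ∎

**Proof of Theorem 3.3(i):** *Step 1: rotating by projections.* Suppose $\operatorname{rank}W\le m\le n$ and $1\le m<d_A$. Put $\tau_A=d_A/(d_A-m)$. We claim that, for every orthogonal $U$ and integer $k\ge4$,

$$r(UW)\le\exp(6\tau_Ak\varepsilon+2\pi^2/k)\,r(W).\tag{3}$$

By its real normal form, $U$ is a product of two symmetric orthogonal matrices. It therefore suffices to prove (3), with half the exponent, for a symmetric orthogonal $H$.

Let $F$ be the range of $W$. Choose an orthonormal basis $f_i$ of $F$ that diagonalizes the compression of $H$ to $F$. Then

$$Hf_i=\cos\theta_i\,f_i+\sin\theta_i\,g_i,\qquad\theta_i\in[0,\pi].$$

For $0<\theta_i<\pi$, the vectors $g_i\in F^\perp$ are orthonormal, because the $Hf_i$ are.

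Split the indices with $\theta_i=\pi$ into at most $\lceil m/(d_A-m)\rceil$ batches of size at most $d_A-m$. Within each batch, choose orthonormal $g_i\in F^\perp$. The indices with $0<\theta_i<\pi$ form one last batch. There are at most $\lceil\tau_A\rceil$ batches in all.

For each batch in turn, apply $k$ projections. On each plane $\operatorname{span}(f_i,g_i)$ of the batch, the $j$th one projects onto

$$\cos(j\theta_i/k)f_i+\sin(j\theta_i/k)g_i.$$

On the complement of these planes it is the identity. The batch sends its own $f_i$ to $\gamma_iHf_i$, where $\gamma_i=\cos^k(\theta_i/k)$, and fixes the other basis vectors of $F$. Before the last batch, every $f_i$ has been sent to a multiple of itself. So the full product $T$ satisfies $Tf_i=\gamma_iHf_i$ for all $i$.

Let $\gamma=\cos^k(\pi/k)\ge e^{-\pi^2/k}$ and $A=\sum_i(\gamma/\gamma_i)f_if_i^T$. Then $A$ is a convex combination of projections, and $TAW=\gamma HW$. Applying (2) at most $\lceil\tau_A\rceil k+1\le3\tau_Ak$ times proves the claim. The same argument applies on the right, with $d_B$ in place of $d_A$.

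Now let $m<d$ and $\tau=d/(d-m)$, and suppose $\tau\varepsilon\le1$. Use (3) on both sides with $k=\lceil4/\sqrt{\tau\varepsilon}\rceil$, or let $k\to\infty$ if $\varepsilon=0$. We obtain

$$s(W)\le e^{70\sqrt{\tau\varepsilon}}\,r(W)\qquad\text{if }\operatorname{rank}W\le m.$$

*Step 2: freeing dimensions.* Let $M=PWQ$ have rank at most $n$. Write its singular value decomposition with $n$ terms, allowing zeros. Let $M_I$ retain a uniformly random set of $m$ terms. Then $M=(n/m)\mathbb EM_I$. Also $M_I=P_IWQ_I$, where $P_I,Q_I$ project onto the column and row spaces of $M_I$. Hence

$$\delta_n\le(1+\varepsilon)\frac nm\,e^{70\sqrt{\tau\varepsilon}}.\tag{4}$$

*Step 3: choosing $m$.* If $\psi\ge1/4$, Lemma 3.2 gives $\delta_n\le128(\varepsilon+\psi)$. Assume $\psi<1/4$, so that $\varepsilon\le\psi$.

If $n<d$ and $\psi=\sqrt{\varepsilon d/(d-n)}$, take $m=n$ in (4). This gives $\delta_n\le e^{71\psi}$.

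Otherwise, the definition of $\psi$ gives $\varepsilon\le\psi^3$ and $\psi d\ge\max(1,d-n)$. Take $m=d-\lceil\psi d\rceil$. Then $(1-2\psi)d\le m\le n$ and $\tau\le1/\psi$. So (4) gives $\delta_n\le e^{71\psi}/(1-2\psi)$.

Both bounds are at most $1+C\psi$. ∎

**Proof of Lemma 4.1:** Scale so that the nonzero singular values of $W$ lie in $[1,2]$. Put $W_0=W$ and $W_j=P_j\cdots P_1W$, and define

$$\Delta=\|W\|_*-\|W_N\|_*,\qquad\Gamma=\|\Pi W_N\|_*-\|\Pi W\|_*.$$

Then $\Gamma\le2h\le n$. Since $p(W)\ge n$ and $(1+\varepsilon)^N\ge1+N\varepsilon$, it suffices to prove

$$\eta\Gamma\le\Delta+N\varepsilon n.\tag{5}$$

We may assume that $\eta>0$ and that some $P_j\ne I$. No singular value increases from $W$ to $W_N$, and each one that vanishes contributes at least 1 to $\Delta$. Thus

$$\operatorname{rank}W_N\ge n-\Delta,\qquad\|W\|_F^2-\|W_N\|_F^2\le4\Delta.$$

If $n=d$ and $\psi=1/d$, then $W_N$ has lost rank. So $\Delta\ge1\ge\eta n$, and (5) holds.

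In all other cases, put $g=\min(n,d-n)$. The definition of $\eta$ gives

$$64\eta^3\le\varepsilon,\qquad2\eta^2g\le\varepsilon n.\tag{6}$$

For the second inequality, use $gd/(d-n)\le2n$ when $n<d$.

If $N\ge1/(16\eta^2)$, then $N\varepsilon n\ge4\eta n$, and (5) follows. Suppose instead that $N<1/(16\eta^2)$.

Every $P_j$ has rank at least $\operatorname{rank}W_N$. So the step $W_{j-1}-W_j=(I-P_j)W_{j-1}$ has rank at most $\min(n,d-n+\Delta)\le g+\Delta$. By Pythagoras, the squared Frobenius norms of the steps sum to at most $4\Delta$. Cauchy–Schwarz now gives

$$\Gamma\le\sum_j\|W_{j-1}-W_j\|_*\le2\sqrt{N\Delta(g+\Delta)}.$$

Consequently,

$$\eta\Gamma\le2\eta\sqrt N\,\Delta+2\eta\sqrt{N\Delta g}\le\frac\Delta2+\frac\Delta2+2\eta^2Ng.$$

Together with (6), this proves (5). ∎

**Proof of Theorem 3.3(ii):** Assume $d_A=d$, and scale so that $\ell=1$. With identity kernel matrices, $L$ is feasible when $L_{ii}\ge1$ and $L_{ij}\le u$ for $i\ne j$. Let $E$ project onto the first $2h$ coordinates of $\mathbb R^n$. Taking traces shows that every feasible $L$ has

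$$\|L\|_*\ge n,\qquad\|EL\|_*\ge2h.$$

Given any two rank-$h$ projections $\Pi_\pm$ on $\mathbb R^n$, choose $X_\pm$ with orthonormal columns such that $\Pi X_\pm=X_\pm\Pi_\pm$. This is possible because $n-h\le d-h$. Choose any $Y$ with $n$ orthonormal columns. A kernel algorithm receives the same input on both instances, so its output $L$ has the same distribution. Moreover,

$$p(X_\pm LY^T)=\|L\|_*+\eta\|\Pi_\pm L\|_*.$$

*Case $\varepsilon\le5$.* Use the norm (1). Let $J$ exchange coordinates $2i-1$ and $2i$ for $i\le h$, and vanish on any remaining coordinate. Take $\Pi_\pm=(E\pm J)/2$.

Both $I$ and $I-J/3$ are feasible, have trace norm $n$, and have condition number at most 2. By Lemma 4.1,

$$\mathrm{opt}_-\le n+\eta h,\qquad\mathrm{opt}_+\le n+\tfrac23\eta h.$$

On the other hand, $r\ge p$ and $\Pi_++\Pi_-=E$. So the two costs of any feasible $L$ sum to at least $2n+2\eta h$. Since $n\le3h$ and $\eta\le1/4$, the expected ratio on one of the instances is at least

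$$\frac{2n+2\eta h}{2n+\frac53\eta h}\ge1+\frac\eta{20}.$$

Finally, $\varepsilon+\psi\le7\min(1,\psi)=28\eta$ in this range.

*Case $\varepsilon>5$.* Use $r=p$, with $\eta$ replaced by $\varepsilon$. This norm lies between $\|\cdot\|_*$ and $(1+\varepsilon)\|\cdot\|_*$, so $\kappa_d\le1+\varepsilon$.

On each of the $h$ coordinate pairs, let $\Pi_+$ project onto $(1,2)^T$ and $\Pi_-$ onto $(2,1)^T$. These projections annihilate, respectively, the blocks

$$\begin{pmatrix}1&-2\\-1/2&1\end{pmatrix},\qquad\begin{pmatrix}1&-1/2\\-2&1\end{pmatrix}.$$

Each block has trace norm $5/2$. Repeating it along the diagonal, with a final 1 if $n$ is odd, gives $\mathrm{opt}_\pm\le7h/2$.

On each pair, $\Pi_--\Pi_+=\frac35\operatorname{diag}(1,-1)$. So the two costs of any feasible $L$ sum to at least $2n+\frac35\varepsilon\|EL\|_*\ge4h+\frac65\varepsilon h$. The ratio on one instance is therefore at least

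$$\frac{4+6\varepsilon/5}{7}\ge1+\frac\varepsilon{12}\ge1+\frac{\varepsilon+\psi}{24}.\qquad∎$$

**Proof of Theorem 3.4:** Assume $d_A=d$. Apply (3) and its right-hand version with $\varepsilon=0$ and $k\to\infty$. They show that $r=s$ on matrices of rank less than $d$. If $d_B>d$, they also show that $r(WV)=r(W)$ for all $W$ and all orthogonal $V$.

Let $r(W)=1$, and choose $Z$ with $r^*(Z)=1$ and $s(W)=\langle Z,UWV\rangle$. Let $\sigma_i,z_i$ be the singular values of $W,Z$. Put

$$T=\sum_i\sigma_iz_i\ge s(W),\qquad b=\sigma_dz_d.$$

Deleting the last singular term of $W$ does not increase $r$. The resulting matrix can be aligned with $Z$ without changing its norm. Thus $T-b\le1$. Since $T\ge db$, we get $T\le d/(d-1)$.

Now suppose $d_B>d$. Write $W=AO$ and $Z=BO'$, where $A,B\succeq0$ are $d\times d$ and $O,O'$ have orthonormal rows. Some orthogonal $V$ has $OV=O'$, so $\operatorname{tr}AB=\langle Z,WV\rangle\le1$. Expanding $\operatorname{tr}[(A-\sigma_dI)(B-z_dI)]\ge0$ gives

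$$T-G\le\operatorname{tr}AB\le1,\qquad G=\sum_iG_i,\quad G_i=(\sigma_i-\sigma_d)(z_i-z_d).$$

By Cauchy–Schwarz, $\sigma_iz_i\ge(\sqrt b+\sqrt{G_i})^2$. Summing,

$$T\ge db+2\sqrt{bG}+G\ge(d+3)\min(b,G)\ge(d+3)(T-1).$$

Hence $T\le(d+3)/(d+2)$. The examples in Section 4 attain both bounds. ∎

**Proof of Theorem 3.5:** *Upper bound.* Let $s$ be any symmetric norm on $\mathbb R^n$. Vectors are taken nonnegative and sorted in decreasing order. We construct $R$ such that

$$s(x)\le1\ \Longrightarrow\ R(x)\le3\ \Longrightarrow\ s(x)\le D,\qquad D=O(\log n/\log\log n).\tag{7}$$

Put $m=\lfloor\log_2n\rfloor+1$, $b=\lceil m^{1/4}\rceil$ and $H=\log n/\log b$. Let $\omega_k=\max\{S_k(x):s(x)\le1\}$. Then $\omega_k$ is nondecreasing and $\omega_k/k$ is nonincreasing. Deleting the tail of a maximizer and averaging its first $k$ entries gives $s(\mathbf 1_k)\le k/\omega_k$, where $\mathbf 1_k$ has $k$ ones followed by zeros.

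As in Lozanovskii's factorization argument [7], let $\bar x$ maximize $\sum_{i=0}^{m-1}\log S_{2^i}(x)$ over sorted vectors in the unit ball. First-order optimality gives

$$R_1(x):=\frac1m\sum_{i=0}^{m-1}\frac{S_{2^i}(x)}{S_{2^i}(\bar x)}\le1\qquad\text{when }s(x)\le1.$$

Set $\theta_k=b\omega_k/k$, $\nu_k=1/\omega_k$ and $\nu_{n+1}=0$. Define

$$q_j(t)=\sum_{k=j}^n(\nu_k-\nu_{k+1})(t-\theta_k)_+,\qquad R_2(x)=\sum_jq_j(x_j),$$

$$R=S_n/\omega_n+R_1+R_2/H.$$

Then $R$ is a nonnegative combination of the convex functions

$$\sum_{j\le k}(x_j-\theta)_+=\max_{0\le i\le k}\{S_i(x)-i\theta\},\qquad\theta\ge0.\tag{8}$$

Suppose $s(x)\le1$. For $j\le k\le\min(bj,n)$ we have $x_j\le\omega_j/j\le\theta_k$. So $q_j(x_j)\le x_j/\omega_{bj}$ if $bj\le n$, and $q_j(x_j)=0$ otherwise. The indices $b^{l-1}\le j<b^l$ therefore contribute at most $S_{b^l}(x)/\omega_{b^l}\le1$ if $b^l\le n$, and nothing otherwise. Thus $R_2(x)\le H$, which proves the first implication.

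Now suppose $R(x)\le3$. Call the block of indices $[2^i,2^{i+1})\cap[1,n]$ *bad* if $S_{2^i}(x)>\sqrt m\,S_{2^i}(\bar x)$, and *good* otherwise. Since $R_1(x)\le3$, at most $3\sqrt m$ blocks are bad.

Let $x'$ be the restriction of $x$ to the good blocks, and fix $k$. The good blocks with $2^i<k$ have total mass at most $2\sqrt m\,S_k(\bar x)$, by the condition for the last such block. Every entry of a good block with $2^i\ge k$ is at most $S_{2^i}(x)/2^i\le\sqrt m\,S_k(\bar x)/k$. Hence $S_k(x')\le3\sqrt m\,S_k(\bar x)$. Ky Fan's theorem gives $s(x')\le3\sqrt m$.

For $j\le k$ we have $q_j(t)\ge\nu_k(t-\theta_k)_+$, since the thresholds are nonincreasing. So the part of $x$ in a bad block starting at $k=2^i$ has norm at most

$$\frac{kx_k}{\omega_k}\le b+k\nu_k(x_k-\theta_k)_+\le b+2\sum_{k/2<j\le k}q_j(x_j).$$

These ranges of $j$ are disjoint, and $R_2(x)\le3H$. Therefore

$$s(x)\le3\sqrt m+3b\sqrt m+6H,$$

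which proves (7).

Apply this to the envelope of $r$, restricted to the first $n$ singular values. Replace the term $S_n/\omega_n$ by $\|\cdot\|_*/\omega_n$, which changes nothing at rank at most $n$. By (8), the function $W\mapsto R(W/\delta_n)$ is separable. If $\mathrm{opt}\le1$, then (2) supplies a feasible $W_L$ with $s(W_L)\le\delta_n$. By (7), every minimizer has $r\le s\le D\delta_n\le32D\kappa_n$.

*Lower bound.* Let $R$ be separable, normalized so that $r_j(0)=0$. Evaluate $R$ on diagonal matrices whose first $j-1$ entries are large and fixed, whose $j$th entry varies, and whose other entries vanish. This shows that $r_j$ is continuous, convex and nondecreasing.

Next, the pair $(t,t)$ in positions $j,j+1$ is the midpoint of $(t+v,t-v)$ and its exchange. Convexity gives

$$r_j(t+v)-r_j(t)\ge r_{j+1}(t)-r_{j+1}(t-v),\qquad0<v\le t.$$

Summing over $t=v,2v,\dots,t_0$ and letting $v\to0$ yields $r_j(t_0)\ge r_{j+1}(t_0)$.

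Let $a$ be the largest integer with $a^{a+1}\le n$, so that $a\ge c\log n/\log\log n$. Since $\beta_n\ge1$, we may assume $a\ge4$. Put $k_0=0$, and for $l\ge1$ put $k_l=a^l$ and $t_l=(2/a)^l$. Let $w$ equal $t_l$ on the block $k_{l-1}<j\le k_l$ for $1\le l\le a$, and vanish afterwards. Identify vectors with diagonal matrices, and define the spectral norm

$$r(W)=\max_k\frac{S_k(W)}{2S_k(w)}.$$

Then $r(2w)=1$. For $1\le l\le a$, let $y^l=t_l\mathbf 1_{k_{l+1}}$. We have $S_{k_{l+1}}(y^l)=a2^l$ and $S_{k_{l+1}}(w)\le2^{l+2}$. So $r(y^l)\ge a/8$.

Split $R(y^l)$ into the terms with $j\le k_l$ and the rest. Convexity and $t_{l+1}\le t_l/2$ show that the first parts, summed over $l$, total at most $2R(w)$. The rest of $R(y^l)$ has at most $a$ times as many terms as block $l$ of $R(w)$. Each of them is at most every term of that block, because $r_j\ge r_{j+1}$. Hence

$$\sum_{l=1}^aR(y^l)\le(a+2)R(w).$$

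Some $y=y^l$ therefore has $R(y/2)\le R(y)/2\le R(w)$.

Take identity kernel matrices, and let $\mathcal M$ be the segment of matrices $z_\lambda=2\lambda w+(1-\lambda)y/2$, for $0\le\lambda\le1$. Then $\mathrm{opt}\le1$. For $\lambda\ge1/2$ we have $R(z_\lambda)\ge R(w)\ge R(z_0)$. So $R$ has a minimizer with $\lambda\le1/2$, and there $r(z_\lambda)\ge r(y/4)\ge a/32$. ∎

**Proof of Corollary 3.6:** Take $R$ from (7), and form its Amemiya norm

$$N(x)=\inf_{t>0}\ t\,\bigl(3+R(x/t)\bigr).$$

This function is homogeneous, convex and symmetric, and it is at least $S_n/\omega_n$. So it is a symmetric norm.

Taking $t=s(x)$ gives $N\le6s$. Conversely, let $v=t(3+R(x/t))$. Then $v\ge3t$, and convexity gives $R(3x/v)\le(3t/v)R(x/t)\le3$. By (7), $N\ge3s/D$.

For $x\ge0$, each term (8) contributes to $tR(x/t)$ a nonnegative multiple of

$$\min_{z\ge\theta t}\Bigl[k(z-\theta t)+\sum_{j=1}^n(x_j-z)_+\Bigr].$$

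The bracket is submodular in $(x,t,z)$, being a linear function plus convex functions of coordinate differences. The set $\{z\ge\theta t\}$ is a sublattice. Submodularity is preserved by nonnegative sums and by taking a finite infimum over some of the variables on a sublattice [13]. Eliminating first each $z$ and then $t$ shows that $N$ is submodular. ∎
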